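# A mathematical programming characterization of nonstationary Nash equilibria of some constrained stochastic games without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite $N$-player constrained stochastic games with independent state processes and average costs. Singh and Hemachandra characterized their stationary Nash equilibria by a mathematical program, under an ergodicity assumption. We remove this assumption and the restriction to stationary strategies. For each multiple $L$ of a period determined by the transition graphs, we give a polynomial program whose zeros correspond to the asymptotically $L$-periodic equilibria. Under a Slater condition, a companion program characterizes the costs of all uniform Nash equilibria in history dependent strategies. A feasible vector is such a cost vector if and only if the minimum of this program is at most $K/L$ for every such $L$, where $K$ is explicit. The order $1/L$ is optimal. No single polynomial program can replace the sequence: even for ergodic two player games, the set of equilibrium costs need not be semialgebraic, and membership in it is undecidable. We also remove the ergodicity assumption for single controller games.

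## 1 Introduction

Mangasarian and Stone [1] described the equilibria of a bimatrix game as the optimal points of a quadratic program. Filar, Schultz, Thuijsman and Vrieze [2] gave nonlinear programs for the stationary equilibria of unconstrained stochastic games. Singh and Hemachandra [3] (see also [4], [5]) obtained such programs for two classes of constrained games: single controller games, and games with independent state processes. Their average cost results assume that every stationary strategy induces a unichain process.

In a game with independent state processes, each player controls and observes only his own Markov chain. Altman et al. [6] gave linear programs for zero sum games with decoupled constraints, including multichain models. Existence of stationary equilibria in the nonzero sum case is proved in [7] under ergodicity and a strong Slater condition. Later work treats continuous time [8] and the learning of stationary equilibria [9]. Common cost problems appear in [10]. Unconstrained games in which all chains are publicly observed form a different model [11], [12]. We know of no program for nonzero sum constrained games with independent state processes that covers arbitrary chains or nonstationary equilibria.

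Our results are as follows.

1. For arbitrary transition laws, the asymptotically periodic Nash equilibria correspond to the zeros of programs [MP($L$)]. Under a Slater condition, each of these programs has a zero (Theorem 1). For aperiodic unichain processes, the case $L=1$ gives [3, Theorem 3].
2. Under the same Slater condition, programs [MP($L,w$)] characterize the cost vectors $w$ of all uniform Nash equilibria. The error at level $L$ is at most $K/L$ (Theorem 2, the main result).
3. The order $1/L$ cannot be improved, and the sequence cannot be replaced by one polynomial program. This is so even under the assumptions of [3] (Theorem 3).
4. The single controller characterization [3, Theorem 1] extends to multichain games (Theorem 4). This is a direct application of the linear programs of Hordijk and Kallenberg [13].

As in [1], [3], we add up the duality gaps of the best response linear programs. Here these are the programs of [13], with a clock added to the state. We also use end components [14], a two phase strategy as in [15], and Doeblin's coupling. The main new step compresses an approximate equilibrium of arbitrarily long period into one of period $L$, while controlling all costs and all incentives. It rests on a theorem of Stromquist and Woodall [16]. The undecidability proof uses Hooper's theorem [17] and an affine encoding of Turing machines as in [18]. Undecidability results for other average cost models appear in [19], [20].

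Section 2 treats games with independent state processes, and Section 3 treats single controller games.

## 2 Constrained stochastic game with independent state processes

Each player $i=1,\dots,N$ has the following data.

- A finite state space $S^i$ and an initial distribution $\gamma^i$.
- Finite nonempty action sets $A^i(s)$. The set of his state-action pairs is $\mathcal K^i$.
- Transition probabilities $p^i(s'|s,a)$.
- Immediate costs $c^{i,k}:\prod_j\mathcal K^j\to[-1,1]$ for $k=0,\dots,n_i$. The cost $c^{i,0}$ is to be minimized, and the others define constraints.
- Bounds $\xi^i_1,\dots,\xi^i_{n_i}$.

A strategy $\sigma^i$ chooses a randomized action as a function of player $i$'s own states and past actions. The processes $(X^i_t,A^i_t)_{t\ge0}$ of different players are therefore independent. Let $x^i_t(\sigma^i)$ be the law of $(X^i_t,A^i_t)$.

Extend each cost multilinearly to tuples of laws. The expected cost at time $t$ is then $c^{i,k}(x_t(\sigma))$. With $\|\cdot\|$ denoting the $\ell^1$ norm,
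$$|c^{i,k}(x)-c^{i,k}(x')|\le\sum_j\|x^j-x'^j\|.\tag{1}$$

A strategy, or a multi-strategy, has the *$L$-periodic limit* $x$ if $x_{t+L}=x_t$ for all $t$ and $x_t(\sigma)-x_t\to0$. Every stationary or finite memory strategy has such a limit for some $L$. We identify $L$-periodic sequences with families indexed by $\mathbb Z_L$.

#### The expected average costs and constraints

Put
$$C_T^{i,k}(\sigma)=\frac1T\sum_{t<T}c^{i,k}(x_t(\sigma)),\qquad C^{i,k}(\sigma)=\limsup_{T\to\infty}C_T^{i,k}(\sigma).$$
When $k$ is omitted, we mean the vector indexed by $k=0,\dots,n_i$.

The multi-strategy $\sigma$ is *$i$-feasible* if $C^{i,k}(\sigma)\le\xi^i_k$ for all $k\ge1$. As in [3], [7], it is a *Nash equilibrium* if, for each $i$, it is $i$-feasible and $C^{i,0}(\sigma)\le C^{i,0}(\tau,\sigma^{-i})$ for every $i$-feasible $(\tau,\sigma^{-i})$.

We also use the constrained form of the usual notion of uniform equilibrium. Let $W$ be the set of vectors $w=(w^{i,k})$ with entries in $[-1,1]$ and $w^{i,k}\le\xi^i_k$ for $k\ge1$. We call $\sigma$ a *uniform Nash equilibrium* with cost vector $w\in W$ if:

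- $C_T^{i,k}(\sigma)\to w^{i,k}$ for all $i,k$;
- for every $\varepsilon>0$ there are $\eta>0$ and $T_0$ such that, for all $T\ge T_0$, all $i$ and all $\tau$,
$$C^{i,k}_T(\tau,\sigma^{-i})\le\xi^i_k+\eta\ \text{ for all }k\ge1\quad\Longrightarrow\quad C_T^{i,0}(\tau,\sigma^{-i})\ge w^{i,0}-\varepsilon.$$

Every uniform Nash equilibrium is a Nash equilibrium. Let $\mathcal E$ be the set of cost vectors of uniform Nash equilibria.

Write $b^i(w)=(w^{i,0},\xi^i_1,\dots,\xi^i_{n_i})$. The second condition above holds whenever, for each $i$, some $\lambda^i\ge0$ with $\lambda^i_0>0$ satisfies
$$\liminf_{T\to\infty}\ \inf_\tau\ \lambda^i\cdot C^i_T(\tau,\sigma^{-i})\ge\lambda^i\cdot b^i(w).\tag{2}$$
Indeed, a deviation that meets the constraints within $\eta$ then gains at most $(\eta\sum_{k\ge1}\lambda^i_k+o(1))/\lambda^i_0$.

#### Assumption

We assume nothing about the transition probabilities. The following condition is used only where stated.

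**(S)** For every $i$ and every $\sigma^{-i}$ there is a strategy $\tau$ with $C^{i,k}(\tau,\sigma^{-i})<\xi^i_k$ for all $k\ge1$.

The strong Slater condition of [7] implies (S), since it requires one $\tau$ that works against all $\sigma^{-i}$. Without constraints, (S) always holds.

### 2.1 Periodic occupation measures

Fix a player and drop his index. For $x\in\mathbb R^{\mathcal K}$ put
$$Mx(s)=\sum_ax(s,a),\qquad Px(s')=\sum_{s,a}p(s'|s,a)x(s,a).$$

A *flow* on an interval of integers is a sequence of probability vectors with $Mx_{t+1}=Px_t$. The laws of a strategy form a flow with $Mx_0=\gamma$, even if the strategy uses additional private randomness. Conversely, any such flow is generated by the Markov strategy $x_t(s,a)/Mx_t(s)$, defined arbitrarily where the denominator vanishes.

Let $Q_L$ be the set of nonnegative $x=(x_r)_{r\in\mathbb Z_L}$ for which there is a nonnegative $y$ with
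$$Mx_r=Px_{r-1},\qquad \tfrac1LMx_r+My_r-Py_{r-1}=\mathbf 1_{\{r=0\}}\gamma\qquad(r\in\mathbb Z_L).\tag{3}$$
Summing these equations shows that each $x_r$ is a probability vector. Hence $Q_L$ is a polytope.

An *end component* is a nonempty set of pairs whose transitions stay within its states and make those states strongly connected. Maximal end components have disjoint state sets. A pair is *internal* if it belongs to one of them, and *external* otherwise. Write $\mathrm{ext}(x)$ for the mass that $x$ gives to external pairs.

At each state of a maximal end component, let the rule $U$ choose uniformly among the internal actions. Under $U$ each such component is an irreducible chain. Let $L_0$ be the least common multiple of the periods of these chains, over all players, and put $\mathcal L=\{L_0,2L_0,\dots\}$.

A component with cyclic classes $S_0,\dots,S_{d-1}$ has $d$ *tracks*. These are the sequences $e(t)=S_{(t+j)\bmod d}$ for $0\le j<d$. An internal action leads from $e(t)$ to $e(t+1)$, and $e(t+L_0)=e(t)$.

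A sequence of probability vectors $z_t$ has *type* $m$ if it is supported on internal pairs and $Mz_t(e(t))=m(e)$ for all $e,t$. An *$e$-flow* is a flow whose type is concentrated on $e$. Conditioning the invariant state-action law of $U$ on $e(t)$ gives an $L_0$-periodic $e$-flow $\pi^e$. Every flow supported on internal pairs has a type and splits into $e$-flows:
$$z=\sum_em(e)z^e.\tag{4}$$
Here we take $z^e=\pi^e$ if $m(e)=0$.

By the convergence theorem for finite Markov chains, there are $H\ge1$ and $\theta\in(0,1)$, common to all players, such that
$$U^H(s,s')\ge\theta\qquad\text{for all } e,\ t,\ s\in e(t),\ s'\in e(t+H).$$
Here $U$ also denotes the transition matrix of the rule. Put $B=2H/\theta$.

**Lemma 1.** *There is $B_1$ such that $\sum_t\mathrm{ext}(x_t)\le B_1$ for every flow. In particular, every periodic flow has a type.*

*Proof.* Suppose $x\ge0$ and $Mx=Px$. The support of $Mx$ splits into closed irreducible classes of the rule $x(s,a)/Mx(s)$. So the support of $x$ is a union of end components, and $\mathrm{ext}(x)=0$.

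Linear programming duality now gives a function $h$ with
$$h(s)-\sum_{s'}p(s'|s,a)h(s')\ge\mathbf 1\{(s,a)\text{ is external}\}.$$
Summing along a flow gives the claim with $B_1=\max h-\min h$. ∎

A *break* of a sequence $z$ is a time $t$ with $Mz_t\ne Pz_{t-1}$.

**Lemma 2.** *Let $(z_t)_{t\ge0}$ have type $m$.*

*(a) There is a flow $z'$ of type $m$ such that, for every $T$, the sum $\sum_{t<T}\|z'_t-z_t\|$ is at most $B$ times the number of breaks before $T$.*

*(b) Suppose $z$ has period $L\in\mathcal L$ and at most $n$ breaks per period. Then some $L$-periodic flow $z'$ of type $m$ satisfies $\sum_{t<L}\|z'_t-z_t\|\le nB$.*

*Proof.* We may treat each track separately, so let $m$ be concentrated on $e$.

(a) Put $z'=z$ until the first break. Suppose $z'$ has been constructed up to a break $t_0$, where it has state law $\mu_0$ on $e(t_0)$. Until the next break, put $t_j=t_0+jH$ and
$$\mu_{j+1}=\frac{\mu_jU^H-\theta Mz_{t_{j+1}}}{1-\theta}.$$
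By the choice of $\theta$, this is a probability vector on $e(t_{j+1})$. Let $q^j$ be the flow generated by $U$ from $\mu_j$ at time $t_j$, and set
$$z'_t=\bigl(1-(1-\theta)^j\bigr)z_t+(1-\theta)^jq^j_t\qquad(t_j\le t<t_{j+1}).$$
The definition of $\mu_{j+1}$ gives the flow equation at $t_{j+1}$. The total distance from $z$ until the next break is at most $2H\sum_j(1-\theta)^j=B$.

(b) Take $z'$ from (a), and take a limit point of $\bigl(\frac1R\sum_{j<R}z'_{r+jL}\bigr)_{0\le r<L}$ as $R\to\infty$. These averages have type $m$ and satisfy the cyclic flow equations up to $O(1/R)$. The distance bound follows from convexity of the norm. ∎

**Lemma 3.** *There are a polytope $\mathcal M$ of types and a constant $B_2$ such that the following hold for every $L\in\mathcal L$.*

*(a) $Q_L$ is the set of $L$-periodic flows with type in $\mathcal M$. It is also the set of $L$-periodic limits of strategies.*

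*(b) For every flow $(z_t)_{t\ge0}$ with type in $\mathcal M$, some Markov strategy $\sigma$ satisfies $\sum_t\|x_t(\sigma)-z_t\|\le B_2$.*

*(c) For every strategy $\sigma$ and every interval $J$ of length $L$, some $z\in Q_L$ satisfies*
$$\sum_{t\in J}\|x_t(\sigma)-z_t\|\le B+2L\sum_{t\in J}\mathrm{ext}(x_t(\sigma)).$$

*Proof.* Let $\mathcal M$ consist of the probability vectors $m$ for which there are a strategy and a randomized stopping time $\rho$ with $\mathbb E\rho<\infty$ and $\mathbb P(X_\rho\in e(\rho))=m(e)$ for all $e$. We establish three facts.

*First*, let $z$ be a flow of type $m\in\mathcal M$, split as in (4). Play until $\rho$. If $X_\rho\in e(\rho)$, approach $z^e$ from that state by the construction in Lemma 2(a). Conditioning on $(\rho,X_\rho)$ gives
$$\sum_t\|x_t-z_t\|\le2\,\mathbb E\rho+B.\tag{5}$$

*Second*, the $L$-periodic limit $z$ of any strategy lies in $Q_L$. It is clearly a flow. The vectors $y_r=\sum_{t<T,\ t\equiv r}x_t$ satisfy
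$$My_r-Py_{r-1}=\mathbf 1_{\{r=0\}}\gamma-\mathbf 1_{\{r\equiv T\}}Mx_T.$$
Average over $L$ consecutive values of $T$ and let $T\to\infty$. The cone $\{(My_r-Py_{r-1})_r:y\ge0\}$ is polyhedral, hence closed. Thus (3) holds for $z$.

*Third*, the type of any $x\in Q_L$ lies in $\mathcal M$. Take $y$ from (3) and put
$$\nu_r=\tfrac1LMx_r+My_r=\mathbf 1_{\{r=0\}}\gamma+Py_{r-1}.$$
In state $s$ at a time $t\equiv r$, play $a$ with probability $y_r(s,a)/\nu_r(s)$, and stop with the remaining probability. Stop surely if $\nu_r(s)=0$.

By induction on the horizon, the expected number of visits to $(r,s)$, up to and including $\rho$, is at most $\nu_r(s)$. Hence $\mathbb E\rho<\infty$ and
$$\mathbb P(\rho\equiv r,\ X_\rho=s)\le Mx_r(s)/L.$$
Both sides sum to one, so equality holds. This proves the third fact.

The three facts give (a). Every $m\in\mathcal M$ is the type of $\sum_em(e)\pi^e$. So $\mathcal M$ is a linear image of $Q_{L_0}$, and is a polytope.

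For (b), write the type of $z$ as a convex combination of vertices $m'$ of $\mathcal M$. Apply (5) to each flow $\sum_em'(e)z^e$, using one fixed stopping time for each vertex. Then take the same convex combination of the resulting flows.

For (c), let $t_0=\min J$ and $\alpha=\sum_{t\in J}\mathrm{ext}(x_t(\sigma))$. Stop $\sigma$ at the first time $t\ge t_0$ at which the state lies in a maximal end component. By Lemma 1 this gives some $m\in\mathcal M$, and
$$m(e)\ge m_0(e):=\mathbb P(X_{t_0}\in e(t_0)).$$

On the event that $X_{t_0}$ lies in such a component, follow $\sigma$ until it would choose an external action, and use $U$ from that moment on. Take the subprobability laws of this process on that event, and add $\sum_e(m(e)-m_0(e))\pi^e_t$. The result is a flow $\hat z$ on $J$ of type $m$.

Both $\hat z_t$ and $x_t(\sigma)$ dominate the law of $(X_t,A_t)$ restricted to the event that no external pair occurs in $J$. That event has probability at least $1-\alpha$, so $\|\hat z_t-x_t(\sigma)\|\le2\alpha$. Extend $\hat z$ periodically and apply Lemma 2(b) with $n=1$. ∎

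From now on $B_1$ and $B_2$ are chosen to work for all players, and $Q_L=\prod_iQ^i_L$.

### 2.2 Mathematical programming formulation

#### Best response linear programs

For $x\in Q_L$ put $\bar c^{i,k}(x)=\frac1L\sum_rc^{i,k}(x_r)$. The best response program of player $i$ is
$$\min\bigl\{\bar c^{i,0}(z,x^{-i}):\ z\in Q^i_L,\ \ \bar c^{i,k}(z,x^{-i})\le\xi^i_k\ \ (k\ge1)\bigr\}.\tag{6}$$

The next two theorems use the following constraints, for all $i$, $r\in\mathbb Z_L$ and $(s,a)\in\mathcal K^i$:
$$\begin{aligned}
\text{(i)}\quad&v^i_r(s)+u^i_r(s)\le\lambda^i\cdot c^i((s,a),x_r^{-i})+\sum_{s'}p^i(s'|s,a)u^i_{r+1}(s'),\\
\text{(ii)}\quad&v^i_r(s)\le\sum_{s'}p^i(s'|s,a)v^i_{r+1}(s'),\\
\text{(iii)}\quad&(x^i,y^i)\text{ satisfies (3) for player }i,\\
\text{(iv)}\quad&x^i\ge0,\quad y^i\ge0,\quad\lambda^i=(\lambda^i_0,\dots,\lambda^i_{n_i})\ge0.
\end{aligned}$$

The dual of (6) maximizes $\gamma^i\cdot v^i_0-\sum_{k\ge1}\lambda^i_k\xi^i_k$ subject to (i), (ii), $\lambda^i\ge0$ and $\lambda^i_0=1$. For any fixed $\lambda^i\ge0$, duality also gives
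$$\beta^i_L(x,\lambda^i):=\min_{z\in Q^i_L}\lambda^i\cdot\bar c^i(z,x^{-i})=\max\{\gamma^i\cdot v^i_0:\ (u^i,v^i)\text{ satisfies (i), (ii)}\}.\tag{7}$$

If $\sigma^{-i}$ has the $L$-periodic limit $x^{-i}$, then
$$\liminf_{T\to\infty}\ \inf_\tau\ \lambda^i\cdot C^i_T(\tau,\sigma^{-i})\ge\beta^i_L(x,\lambda^i).\tag{8}$$
To see this, take $(u^i,v^i)$ optimal in (7) and let $z_t=x_t^i(\tau)$. By (ii), $v^i_t\cdot Mz_t$ is nondecreasing in $t$. By (i),
$$\lambda^i\cdot c^i(z_t,x_t^{-i})\ge\gamma^i\cdot v^i_0+u^i_t\cdot Mz_t-u^i_{t+1}\cdot Mz_{t+1}.$$
Summing over $t<T$ and using (1) proves (8).

#### Asymptotically periodic equilibria

**Theorem 1.** *Let $L\in\mathcal L$. The objective of the program*
$$[\mathrm{MP}(L)]\qquad\min\ \sum_{i=1}^N\Bigl[\bar c^{i,0}(x)-\Bigl(\gamma^i\cdot v^i_0-\sum_{k\ge1}\lambda^i_k\xi^i_k\Bigr)\Bigr]$$
$$\text{s.t. (i)–(iv)},\qquad\lambda^i_0=1,\qquad\bar c^{i,k}(x)\le\xi^i_k\quad(\text{all }i,\ k\ge1)$$
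*is nonnegative on the feasible set. Moreover:*

*(a) If a Nash equilibrium has the $L$-periodic limit $x$, then $x$ extends to a global minimum of value zero.*

*(b) If $x$ is part of a feasible point of value zero, then some Markov multi-strategy has limit $x$. Every multi-strategy with limit $x$ is a uniform Nash equilibrium, with cost vector $\bar c(x)$.*

*(c) Under (S), the minimum is zero and is attained.*

*Proof.* The $i$th term of the objective is the duality gap of (6), so it is nonnegative.

(a) By Lemma 3(a), $x\in Q_L$. Also, every $z\in Q^i_L$ is the limit of a deviation, and the costs of that deviation are $\bar c^i(z,x^{-i})$. Hence $x^i$ solves (6). Optimal dual solutions make every term zero.

(b) Lemma 3(b) supplies the Markov strategies. Any multi-strategy with limit $x$ has costs converging to $w=\bar c(x)\in W$. Every term of the objective vanishes, so
$$\beta^i_L(x,\lambda^i)\ge\gamma^i\cdot v^i_0=\lambda^i\cdot b^i(w).$$
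Thus (8) gives (2).

(c) For every $x\in Q_L$, some $z\in Q^i_L$ satisfies all the cost constraints of (6) strictly. Otherwise the minimax theorem would give a probability vector $\lambda^i$ with $\lambda^i_0=0$ and $\beta^i_L(x,\lambda^i)\ge\sum_{k\ge1}\lambda^i_k\xi^i_k$. Taking $\sigma^{-i}$ with limit $x^{-i}$, we would get a contradiction between (8) and (S).

We finish with the fixed point argument of [7]. The feasible set of (6) is nonempty, convex and compact, and has closed graph in $x$. It is lower hemicontinuous, because any feasible point can be mixed with a strictly feasible one. The theorems of Berge and Kakutani give $x\in Q_L$ such that every $x^i$ solves (6). Duality gives value zero. ∎

#### All uniform equilibria

Put
$$D=2+\sum_i(1+n_i+|S^i|),\qquad K=D\bigl(4L_0+(N+1)B\bigr).$$
The constant $K$ does not depend on the values of the costs or on the bounds $\xi$.

**Theorem 2.** *For $w\in W$ and $L\in\mathcal L$, let $\varepsilon_L(w)$ be the value of*
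$$[\mathrm{MP}(L,w)]\qquad\min\ \varepsilon$$
$$\text{s.t. (i)–(iv)},\qquad\sum_{k\ge0}\lambda^i_k=1,\qquad|\bar c^{i,k}(x)-w^{i,k}|\le\varepsilon,\qquad\lambda^i\cdot b^i(w)-\gamma^i\cdot v^i_0\le\varepsilon$$
*for all $i$ and $k\ge0$. Put $\varepsilon_\infty(w)=\inf_{L\in\mathcal L}\varepsilon_L(w)$.*

*(a) For every $L\in\mathcal L$, $\ \varepsilon_L(w)\le\varepsilon_\infty(w)+K/L$.*

*(b) If $w\in\mathcal E$, then $\varepsilon_\infty(w)=0$.*

*(c) If (S) holds and $\varepsilon_\infty(w)=0$, then $w$ is the cost vector of a uniform Nash equilibrium in Markov strategies.*

*Consequently, under (S),*
$$\mathcal E=\bigcap_{L\in\mathcal L}\{w\in W:\ \varepsilon_L(w)\le K/L\}.$$

The proof uses the theorem of Stromquist and Woodall [16]: *given $n$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ subintervals has measure $\alpha$ under each of them.*

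*Proof.* By (7), $\varepsilon_L(w)$ is the minimum, over $x\in Q_L$ and probability vectors $\lambda^i$, of
$$\max\Bigl\{\|\bar c(x)-w\|_\infty,\ \max_i\bigl[\lambda^i\cdot b^i(w)-\beta^i_L(x,\lambda^i)\bigr]\Bigr\}.\tag{9}$$
It is attained by compactness.

**(a)** Repeating a feasible point $j$ times gives $\varepsilon_{jL'}\le\varepsilon_{L'}$; a suitable new $y$ exists by Lemma 3(a). It therefore suffices to prove $\varepsilon_L\le\varepsilon_{L'}+K/L$ for $L'\in\mathcal L$ with $L'\ge L$. Let $(x,\lambda)$ minimize (9) at level $L'$.

*Best responses on each track.* Put $\ell^i_t(z)=\lambda^i\cdot c^i(z,x_t^{-i})$. For a track $e$ of player $i$, let $\zeta^{i,e}$ minimize $\frac1{L'}\sum_{t<L'}\ell^i_t(z_t)$ among $L'$-periodic $e$-flows $z$. Denote the minimum by $g^i_e(x)$. By Lemma 3(a) and (4),
$$\beta^i_{L'}(x,\lambda^i)=\min_{m\in\mathcal M^i}\sum_em(e)g^i_e(x).\tag{10}$$

The flow $\zeta^{i,e}$ is nearly optimal on every interval $J\subset[0,L')$. Precisely, every $e$-flow $z$ on $J$ satisfies
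$$\sum_{t\in J}\ell^i_t(z_t)\ge\sum_{t\in J}\ell^i_t(\zeta^{i,e}_t)-2B.\tag{11}$$
Indeed, replace $\zeta^{i,e}$ by $z$ on $J$. This creates at most two breaks per period. Repair them by Lemma 2(b), and use the optimality of $\zeta^{i,e}$.

*Selecting intervals.* Let $\phi_t$ be the vector of all the numbers $c^{i,k}(x_t)$ and $\ell^i_t(\zeta^{i,e}_t)$. It has at most $D-2$ coordinates, all in $[-1,1]$. Let $\bar\phi$ be its mean over $0\le t<L'$.

Apply [16] on $[0,L']$ with $\alpha=L/L'$. Use the measures with densities proportional to $1$ and to the coordinates of $2+\phi_{\lfloor t\rfloor}$. We obtain at most $D-1$ disjoint intervals, of total length $L$, over which $\phi_{\lfloor t\rfloor}$ integrates to $L\bar\phi$.

Shrink each interval to the largest subinterval with endpoints in $L_0\mathbb Z$, possibly empty. The total length lost, $\Lambda$, is a multiple of $L_0$ and is at most $\min(L,2DL_0)$. Add $[0,\Lambda)$ to the list, allowing overlap. We now have at most $D$ intervals $J_q$, of total length $L$ and with endpoints in $L_0\mathbb Z$, such that
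$$\Bigl\|\sum_q\sum_{t\in J_q}\phi_t-L\bar\phi\Bigr\|_\infty\le2\Lambda\le4DL_0.\tag{12}$$

*Joining the intervals.* Concatenate the restrictions of $x$ to the $J_q$ and extend periodically, obtaining $\hat x$. All time shifts are multiples of $L_0$, so $\hat x^j$ has the same type as $x^j$. It has at most $D$ breaks per period. Lemmas 2(b) and 3(a) give $x'\in Q_L$ with $\sum_{t<L}\|x'^j_t-\hat x^j_t\|\le DB$ for each $j$. By (1) and (12),
$$L\,\|\bar c(x')-\bar c(x)\|_\infty\le4DL_0+NDB\le K.$$

Now take any $L$-periodic $e$-flow of player $i$. Cut it at the joins and shift each piece back to its interval $J_q$. Each piece is again an $e$-flow. Applying (11) to the pieces, and then (12) and (1), gives
$$L\,g^i_e(x')\ge L\,g^i_e(x)-2DB-4DL_0-(N-1)DB=L\,g^i_e(x)-K.$$
Here $g^i_e(x')$ is defined at level $L$, with the same $\lambda^i$.

Formula (10) holds at both levels with the same $\mathcal M^i$. Hence $\beta^i_L(x',\lambda^i)\ge\beta^i_{L'}(x,\lambda^i)-K/L$. Substitution in (9) proves (a).

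**(b)** Let $\sigma$ be a uniform Nash equilibrium with cost vector $w$, and fix $\varepsilon>0$. For large $L\in\mathcal L$, no vector $C^i_L(\tau,\sigma^{-i})$ lies strictly below $b^i(w)-\varepsilon\mathbf 1$ in every coordinate. These vectors form a compact convex set, being a linear image of a polytope of flows. The minimax theorem gives a probability vector $\lambda^i$, depending on $L$, with
$$\lambda^i\cdot C^i_L(\tau,\sigma^{-i})\ge\lambda^i\cdot b^i(w)-\varepsilon\qquad\text{for all }\tau.\tag{13}$$

By Lemma 1, choose $t_0$ such that $\sum_{t\ge t_0}\mathrm{ext}(x^j_t(\sigma^j))\le\varepsilon$ for all $j$. Apply Lemma 3(c) on $[t_0,t_0+L)$. For large $L$ we get $x\in Q_L$ with
$$\sum_{t<L}\|x^j_t(\sigma^j)-x^j_t\|\le2t_0+B+2L\varepsilon\le3L\varepsilon\qquad\text{for all }j.$$
Hence $\|\bar c(x)-w\|_\infty\le3N\varepsilon+o(1)$.

For each $z\in Q^i_L$, insert the strategy of Lemma 3(b) into (13). This gives
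$$\beta^i_L(x,\lambda^i)\ge\lambda^i\cdot b^i(w)-(3N+1)\varepsilon-B_2/L.$$
Letting $L\to\infty$ and then $\varepsilon\to0$ proves (b).

**(c)** Take $L_n\to\infty$ in $\mathcal L$ and minimizers $(x^n,\lambda^n)$ of (9). Their values tend to zero by (a). Pass to a subsequence along which $\lambda^{n,i}\to\lambda^i$ and the type of $x^{n,i}$ converges to some $m^i\in\mathcal M^i$, for every $i$.

In the splitting (4) of $x^{n,i}$, replace the weights by $m^i$. This changes the laws by $o(1)$, uniformly in time, and keeps $x^n$ in $Q_{L_n}$. We may thus assume that every $x^{n,i}$ has type $m^i$ and that
$$\bar c(x^n)\to w,\qquad\liminf_n\beta^i_{L_n}(x^n,\lambda^i)\ge\lambda^i\cdot b^i(w).\tag{14}$$

Form $\hat x$ by concatenating $R_1$ periods of $x^1$, then $R_2$ periods of $x^2$, and so on, where $R_nL_n\ge nL_{n+1}$. Call each period a block. Since $L_n\to\infty$, only $o(T)$ blocks meet $[0,T)$. By the choice of $R_n$, the longest of them has length $o(T)$.

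The sequence $\hat x^i$ has type $m^i$. Lemmas 2(a) and 3(b) give Markov strategies $\sigma^i$ with
$$\sum_{t<T}\|x^i_t(\sigma^i)-\hat x^i_t\|=o(T).\tag{15}$$
In particular, $C_T(\sigma)\to w$.

Let $z_t$ be the laws of any deviation $\tau$ of player $i$. By Lemma 3(a), $Q^i_{L_n}$ is invariant under shifts by multiples of $L_0$. So, on a block $J$ taken from $x^n$, Lemma 3(c) gives
$$\sum_{t\in J}\lambda^i\cdot c^i(z_t,\hat x_t^{-i})\ge L_n\beta^i_{L_n}(x^n,\lambda^i)-B-2L_n\sum_{t\in J}\mathrm{ext}(z_t).$$

Sum over the blocks contained in $[0,T)$. The terms $B$ add up to $o(T)$. By Lemma 1, the last terms add up to at most $2B_1$ times the longest block length, which is $o(T)$ uniformly in $\tau$. The remaining incomplete block also has length $o(T)$. Together with (14) and (15), this proves (2).

If $\lambda^i_0=0$, then (2) contradicts (S). Hence $\lambda^i_0>0$ for all $i$, and $\sigma$ is a uniform Nash equilibrium. ∎

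**Remark 1.** By (9), $\varepsilon_L$ and $\varepsilon_\infty$ are $1$-Lipschitz in the supremum norm. Under (S), $\mathcal E$ is therefore compact, and it is nonempty by Theorem 1. The semialgebraic sets $\{w\in W:\varepsilon_L(w)\le K/L\}$ contain $\mathcal E$ and converge to it in Hausdorff distance.

**Remark 2.** Theorem 1 shows that asymptotically periodic Nash equilibria are automatically uniform. We do not characterize the Nash equilibria that fail to be uniform. We also make no claim of efficient computation: the programs are in general nonconvex, and $L_0$ can be large.

### 2.3 Sharpness of the formulation

**Theorem 3.** *The following hold for two player games that satisfy the strong Slater condition and are unichain and aperiodic under all stationary strategies.*

*(a) There are a game and a vector $w\in\mathcal E$ such that $\varepsilon_L(w)\ge1/(4L)$ for all odd $L$.*

*(b) In the same game, $\mathcal E$ is not semialgebraic. Hence it is not the image, under a polynomial map, of the set of global minima of any finite polynomial program.*

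*(c) For games with rational data, it is undecidable whether $(0,0)\in\mathcal E$. This holds even when there are no constraints and all transition probabilities are positive.*

*Parts (b) and (c) also hold for the set of cost vectors of all Nash equilibria.*

*Proof.* For (a) and (b), let both players have actions $\{0,1\}$. Player 2 has one state. Player 1 has states $\{0,1\}$, with $p^1(1|s,a)=\frac12\max(s,a)$. Put
$$c^{1,0}=\mathbf 1\{a^1\ne a^2\},\qquad c^{2,0}=a^1,\qquad c^{2,1}=s^1a^1,\qquad\xi^2_1=2.$$
The hypotheses hold, and $L_0=1$.

Suppose both players use action 1 exactly at the multiples of $n$. Player 1 then has his least possible cost, and player 2 cannot affect his own costs. Hence
$$(0,\ 1/n,\ 2^{-n}/n)\in\mathcal E.\tag{16}$$
If player 1 uses action 1 with probability $p_t$ at time $t$, then by independence his expected cost at that time is at least $\min(p_t,1-p_t)$.

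**(a)** Take $w=(0,\frac12,\frac18)$. Every feasible point of [MP($L,w$)] satisfies
$$\sum_r\min(p_r,1-p_r)\le L\varepsilon,\qquad\Bigl|\sum_rp_r-\frac L2\Bigr|\le L\varepsilon.$$
By the first inequality, $\sum_rp_r$ is within $L\varepsilon$ of an integer. For odd $L$ it follows that $2L\varepsilon\ge\frac12$.

**(b)** Consider any multi-strategy with cost vector $(0,\alpha,q)$, where $\alpha>0$. Put $n=\lceil2/\alpha\rceil$, $\eta=2^{-n-2}$ and $G=\{t:p_t\ge1-\eta\}$.

Outside $G$ we have $p_t\le\min(p_t,1-p_t)/\eta$, and the averages of the right side tend to zero. So $G$ has upper density at least $\alpha$. At most $T/n+1$ elements of $G\cap[0,T)$ have no predecessor in $G$ within distance $n$. The other elements therefore have upper density at least $\alpha/2$. At each of them,
$$\mathbb P(X^1_t=1,\ A^1_t=1)\ge(1-\eta)2^{-n}-\eta\ge\eta.$$
Hence $q\ge\alpha\eta/2$.

Suppose $\mathcal E$ were semialgebraic. By (16), the function $\varphi(\alpha)=\inf\{q:(0,\alpha,q)\in\mathcal E\}$ would be defined on some interval $(0,\alpha_0)$. It would be semialgebraic and, by the bound just proved, positive. Such a function is bounded below by a power of $\alpha$ near zero [21, §2.6]. This contradicts $\varphi(1/n)\le2^{-n}$.

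The last assertion of (b) follows from the Tarski–Seidenberg theorem. The same argument applies to the set of all Nash equilibrium costs.

**(c)** Hooper [17] proved that it is undecidable whether a Turing machine has a configuration from which it never halts. The configuration may have any state and any two-sided infinite tape.

*Encoding the machine.* Number the states, and let the alphabet be $\{0,\dots,k-1\}$. The map $\psi_a(z)=(2a+z)/(2k)$ sends $[0,1]$ onto an interval $I_a\subset[0,1]$, and these intervals are disjoint. Encode a one-sided tape $a_1a_2\cdots$ by $\sum_n2a_n(2k)^{-n}$. Then $\psi_a$ prefixes the symbol $a$, and $\psi_a^{-1}$ removes it.

A configuration becomes a point $(q,l,r)\in\mathbb R^3$. Here $q$ is the state, $l$ encodes the tape to the left of the head, and $r$ encodes the rest, starting with the scanned symbol. For each triple $j=(q,a',a)$ such that the machine does not halt on $(q,a)$, one step is a rational affine map $F_j$ on the rectangle $R_j=\{q\}\times I_{a'}\times I_a$. We may assume that such triples exist.

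A nonhalting configuration exists if and only if there is an infinite sequence with
$$z_t\in R_{j_t},\qquad z_{t+1}=F_{j_t}(z_t).\tag{17}$$
One direction is the encoding. For the other, decode any number in $[0,1]$ by removing symbols for as long as possible and then padding with zeros. Decoding commutes with prefixing and removing symbols, so it turns (17) into an infinite computation.

*The game.* Let $V$ be the set of pairs $(j,v)$, where $v$ is a vertex of $R_j$. Put $Z(j,v)=v$ and $F(j,v)=F_j(v)$. Player 1 has state set and action set $V$, a uniform initial state, and
$$p^1(s'|s,a)=\tfrac12\mathbf 1\{s'=a\}+\frac1{2|V|}.$$
Put $\tilde F(s)=2F(s)-|V|^{-1}\sum_{s'}F(s')$. Then $\mathbb E\tilde F(X^1_{t+1})=\mathbb EF(A^1_t)$.

Player 2 has one state. His actions are the pairs $(j',h)$, where $h$ is one of the six signed coordinate vectors of $\mathbb R^3$. For $a^1=(j,v)$ put
$$c^{1,0}=\mathbf 1\{j\ne j'\},\qquad c^{2,0}=\kappa\,h\cdot\bigl(Z(a^1)-\tilde F(s^1)\bigr),$$
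where the rational number $\kappa>0$ keeps the cost in $[-1,1]$. For $t\ge1$, the expected cost of player 2 is $\kappa\,\mathbb E[h_t]\cdot\Delta_t$, where
$$\Delta_t=\mathbb EZ(A^1_t)-\mathbb EF(A^1_{t-1}).$$

Suppose (17) has a solution. At time $t$, let player 1 randomize over the vertices of $R_{j_t}$ with mean $z_t$, and let player 2 name $j_t$. Player 1 has cost zero, which is his minimum. Since $\Delta_t=0$, player 2 has expected cost zero at every $t\ge1$, whatever he does. Thus $(0,0)\in\mathcal E$.

Conversely, suppose some Nash equilibrium has costs $(0,0)$. Let $1-\omega_t$ be the largest probability with which player 1 chooses any one index $j$ at time $t$. By independence, his expected cost is at least $\omega_t$. So the averages of $\omega_t$ tend to zero.

Player 2 has a deviation with cost $-\kappa\|\Delta_t\|_\infty$ at every $t\ge1$. It is not profitable, so the averages of $\|\Delta_t\|_\infty$ have lower limit zero.

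Hence, for every $n$, there are $n$ consecutive times at which $\omega_t+\|\Delta_t\|_\infty\le1/n$. Take a diagonal limit of the laws of $A^1_t$ on these windows. Each limiting law is concentrated on a single index $j_t$, and the means $z_t$ of $Z$ satisfy (17). ∎

### 2.4 Special cases

**(i) Aperiodic unichain processes.** Suppose every stationary strategy induces an aperiodic unichain process. Each player then has one maximal end component, of period one. So $L_0=1$, and by Lemma 3(a) the set $Q^i_1$ consists of all invariant state-action laws. Each such law $x^i$ is the limit of the stationary strategy $x^i(s,a)/Mx^i(s)$. Program (6) becomes the best response program of [3], and Theorem 1 with $L=1$ gives [3, Theorem 3].

**(ii) Two players with decoupled constraints.** Suppose $N=2$ and, for $k\ge1$, the cost $c^{i,k}$ depends only on player $i$'s own state and action. All constraints of [MP($L$)] are then linear. So [MP($L$)] is a quadratic program, for arbitrary transition laws. If also $c^{1,0}=-c^{2,0}$, the bilinear terms cancel and it is a linear program.

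### 2.5 A numerical example

Player 2 has one action, zero cost, and the deterministic state process $X^2_t=t\bmod2$. Player 1 has one state and actions $\{0,1\}$, with
$$c^{1,0}=\mathbf 1\{a^1\ne s^2\},\qquad c^{1,1}=a^1,\qquad\xi^1_1=\tfrac14.$$

Here $L_0=2$. Take zero dual variables $u^2,v^2$ for player 2, and
$$x^1_0=(1,0),\quad x^1_1=(\tfrac12,\tfrac12),\quad\lambda^1=(1,1),\quad v^1_0=v^1_1=\tfrac12,\quad u^1_0=0,\quad u^1_1=\tfrac12.$$
These values extend to a feasible point of [MP(2)] with objective $\frac14-(\frac12-\frac14)=0$. By Theorem 1 they give a uniform Nash equilibrium in which player 1 pays $\frac14$.

Every stationary strategy costs him $\frac12$, so no stationary multi-strategy is a Nash equilibrium. Yet both processes are unichain and the strong Slater condition holds. The ergodicity assumption in [3, Theorem 3] must therefore be read as excluding such periodic processes.

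## 3 Single controller constrained stochastic game

We take the model of [3, §2] with average costs and arbitrary transitions $p(s'|s,a^2)$.

- Player 1 has cost $c^1$. He chooses a stationary strategy $f$ from the polytope $\mathcal F$ defined by his subscription constraints $d^{1,k}\cdot f\le\xi^1_k$. We assume $\mathcal F\neq\emptyset$.
- Player 2 has cost $c^2$ and may use any history dependent strategy. The averages of his costs $d^{2,l}$ are bounded by $\xi^2_l$.

For any cost $c$, write $c(f,x)=\sum_{s,a^1,a^2}f(s,a^1)x(s,a^2)c(s,a^1,a^2)$. Against a stationary $f$, the past actions of player 1 only provide player 2 with extra randomness. The $T$-stage average cost is $c(f,\bar x_T)$, where $\bar x_T$ is the average of the first $T$ laws of $(X_t,A^2_t)$.

Let $Q_1$ be defined by (3) with $L=1$ for this chain. Hordijk and Kallenberg [13] proved that, for every strategy, all limit points of $\bar x_T$ lie in $Q_1$. They also proved that every point of $Q_1$ is the limit of $\bar x_T$ for some Markov strategy.

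**Theorem 4.** *Consider the program*
$$[\mathrm{SC}]\qquad\min\ \Bigl[c^1(f,x)-\sum_sz(s)+\delta^1\cdot\xi^1\Bigr]+\Bigl[c^2(f,x)-\gamma\cdot v+\delta^2\cdot\xi^2\Bigr]$$
*subject to $f\in\mathcal F$, to (3) with $L=1$, to $x,y,\delta^1,\delta^2\ge0$, and to*
$$\begin{aligned}
d^{2,l}(f,x)&\le\xi^2_l,\\
z(s)&\le\sum_{a^2}c^1(s,a^1,a^2)x(s,a^2)+\sum_k\delta^1_kd^{1,k}(s,a^1),\\
v(s)&\le\sum_{s'}p(s'|s,a^2)v(s'),\\
v(s)+u(s)&\le\sum_{a^1}f(s,a^1)\Bigl(c^2+\sum_l\delta^2_ld^{2,l}\Bigr)(s,a^1,a^2)+\sum_{s'}p(s'|s,a^2)u(s')
\end{aligned}$$
*for all free indices. Its objective is nonnegative on the feasible set.*

*(a) Let $g$ be a Markov strategy with $\bar x_T\to x$. Then $(f,g)$ is a Nash equilibrium if and only if $(f,x)$ extends to a feasible point of value zero. Every feasible point of value zero arises in this way.*

*(b) Suppose that against each $f\in\mathcal F$ player 2 can satisfy his constraints strictly. Then the minimum is zero and is attained.*

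*Proof.* The two brackets are the duality gaps of the linear programs
$$\min_{f'\in\mathcal F}c^1(f',x),\qquad\min\{c^2(f,x'):\ x'\in Q_1,\ d^{2,l}(f,x')\le\xi^2_l\text{ for all }l\}.$$

(a) A deviation of player 1 does not change $x$, so the first program is his best response problem. Any feasible deviation of player 2 has a limit point $x'$ that is feasible for the second program and costs no more than the deviation. Conversely, every $x'\in Q_1$ is realized by a Markov strategy. Hence $(f,g)$ is an equilibrium exactly when $f$ and $x$ solve the two programs. Strong duality gives the equivalence, and [13] supplies a strategy $g$ for each feasible point of value zero.

(b) A limit point of $\bar x_T$ under a strictly feasible strategy is strictly feasible in the second program. The fixed point argument of Theorem 1(c) now applies on $\mathcal F\times Q_1$. ∎

The averages $\bar x_T$ converge for every stationary $g$, so Theorem 4 covers all stationary equilibria. For unichain games it gives [3, Theorem 1].
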